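\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\title[A corrected sufficient optimality condition]{A short proof of a corrected
sufficient optimality condition for delayed state-linear optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{49K21, 49K15}
\keywords{Delayed optimal control problems, state-linear systems,
sufficient optimality condition, maximality condition, counterexample}

\begin{document}

\begin{abstract}
Lemos-Pai\~ao, Silva and Torres stated that a pointwise maximality condition
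is sufficient for optimality in state-linear problems with one state delay,
one control delay, a free endpoint and a cost that is smooth and convex in the
state. We show by an example that this is false in the stated generality, and
we prove a corrected theorem with one integration by parts. The pointwise
condition is sufficient if the control cost is additively separable in the
current and delayed controls. It is also sufficient if the control set is
convex, the dynamics are affine in the control and the control cost is smooth
and convex. For an arbitrary continuous control cost, a joint maximality
condition is both necessary and sufficient. The delays need not be commensurable.
\end{abstract}

\maketitle

% -------------------------------

\section{Introduction}

In many controlled processes, the present evolution depends on earlier states,
and an action takes effect only after some time. Models for the treatment of
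HIV \cite{Rocha} and of tuberculosis \cite{Silva} have both features. A maximum
principle selects candidate controls for such models, and a sufficient
condition is then needed to decide whether a candidate is optimal.

Without delays, sufficiency under convexity is classical. Lee and Markus treat
systems that are linear in the state \cite[Section~5.2, Theorem~5]{LeeMarkus}.
In \cite{Mangasarian}, Mangasarian obtains sufficient conditions by combining
the gradient inequality for convex functions with an integration by parts
against the adjoint function. For delayed systems, Chyung and Lee give necessary
and sufficient conditions for linear problems with lags in the state
\cite{Chyung}. Kharatishvili and Tadumadze prove a sufficient condition, in the
form of a maximum principle, for a quasi-linear problem with free right end and
with delays in state and control \cite{KT}.

When the control is delayed, the maximality condition can be written in more
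than one way. Banks gives a maximum principle in integral form \cite{Banks}.
G\"ollmann, Kern and Maurer derive a pointwise form for commensurable delays
\cite{Gollmann}. They use the reduction to a non-delayed problem described by
Guinn \cite{Guinn}, which Boccia and Vinter trace back to Warga. In
\cite{BocciaVinter}, Boccia and Vinter prove that the integral form is
necessary for general delays. They stress that it is stronger than the
pointwise form, which varies only one value of the control at a time.

In \cite[Theorem~4.2]{LST}, Lemos-Pai\~ao, Silva and Torres state that the
pointwise form is sufficient for state-linear problems with commensurable
delays, a cost that is convex in the state, and any continuous control cost
$g^0(t,u(t),u(t-s))$. The statement is repeated in \cite[Theorem~3.3]{Survey}.
Their argument builds an augmented non-delayed problem, checks the hypotheses
of the theorem of Lee and Markus for it, and translates the conditions back.

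The present paper looks for a simpler proof of that theorem. \emph{We do not
prove it as printed, because it is false as printed}: in
Section~\ref{sec:example}, a control of cost $0$ satisfies all its hypotheses,
while the minimal cost is $-5$. We prove a corrected version, under the same
continuity and convexity assumptions and for arbitrary delays. The pointwise
condition suffices if $g^0$ is additively separable in its two control
arguments, or if the problem is smooth and convex in the control with affine
dynamics. For every continuous $g^0$, it suffices to maximize jointly over the
values $u(t),u(t+s),u(t+2s),\ldots$ For $s>0$, this is the condition that the
argument of \cite{LST} actually starts from.

The proof takes about a page. It uses no augmented system and no earlier
optimality theorem. The device is the classical one of \cite{Mangasarian}, and
the distinction between pointwise and integral conditions is the one made in
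\cite{BocciaVinter}; we claim neither as new. Our contribution is the
counterexample, the corrected statement with its direct proof, and the
demonstration that the correction is sharp. We know of no earlier correction
of \cite[Theorem~4.2]{LST}.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:max}
compares the two maximality conditions. The corrected theorem is proved in
Section~\ref{sec:main}. In Section~\ref{sec:sharp}, which is not needed for
that proof, we show that the joint condition is also necessary and that, for
compact control sets, separability cannot be weakened. The counterexample is
worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusion}
concludes.

% -------------------------------

\section{Delayed state-linear optimal control problem}
\label{sec:problem}

Fix $a<b$, delays $r,s\geq0$ and a nonempty set $\Omega\subseteq\R^m$.
Problem $(LP_D)$ of \cite{LST} is to minimize
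\begin{equation*}
C_D[u]=\int_a^b \bigl[f^0(t,x(t),x(t-r))+g^0(t,u(t),u(t-s))\bigr]dt
\end{equation*}
subject to
\begin{equation}
\label{eq:system}
\dot x(t)=A(t)x(t)+A_D(t)x(t-r)+g(t,u(t))+g_D(t,u(t-s))
\end{equation}
for almost all $t\in[a,b]$, and to
\begin{equation}
\label{eq:initial}
x=\varphi \text{ on } [a-r,a],\qquad u=\psi \text{ on } [a-s,a[.
\end{equation}
Here $\varphi$ is Lipschitz, $\psi$ is bounded, measurable and $\Omega$-valued,
and $x(b)$ is free.

\begin{definition}
A pair $(x,u)\in W^{1,\infty}([a-r,b],\R^n)\times L^\infty([a-s,b],\R^m)$ is an
\emph{admissible process} if $u$ takes its values in $\Omega$ and
\eqref{eq:system}--\eqref{eq:initial} hold. Its control is \emph{optimal} if no
admissible process has a smaller cost.
\end{definition}

\begin{notation}
We write $\partial_i$ for differentiation in the $i$th argument, and
$x_r(t)=x(t-r)$, $u_s(t)=u(t-s)$. The indicator function $\chi_{[a,b-d]}$ is
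zero if $d>b-a$, and a term multiplied by a vanishing indicator is omitted. We
often drop the argument $t$ of the state, the control and the coefficients.
\end{notation}

The following are hypotheses 1 and 2 of \cite[Theorem~4.2]{LST}.

\begin{assump}
\label{assump}
The functions $f^0$, $\partial_2f^0$, $\partial_3f^0$, $g^0$, $g$, $g_D$, $A$
and $A_D$ are continuous, and $f^0(t,\cdot,\cdot)$ is convex on $\R^{2n}$ for
every $t\in[a,b]$.
\end{assump}

By the method of steps, every bounded measurable $\Omega$-valued extension $u$
of $\psi$ then has exactly one response $x$. From now on $(x^*,u^*)$ is a given
admissible process, and
\[
p(t)=\partial_2f^0(t,x^*(t),x^*_r(t)),\qquad
q(t)=\partial_3f^0(t,x^*(t),x^*_r(t)).
\]
The row vector $\eta$ is the absolutely continuous solution, obtained by steps
backwards from $b$, of the \emph{adjoint system} with its
\emph{transversality condition}:
\begin{equation}
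\label{eq:adjoint}
\begin{split}
\dot\eta(t)&=p(t)-\eta(t)A(t)
+\bigl[q(t+r)-\eta(t+r)A_D(t+r)\bigr]\chi_{[a,b-r]}(t),\\
\eta(b)&=0.
\end{split}
\end{equation}

% -------------------------------

\section{Pointwise and joint maximality conditions}
\label{sec:max}

The part of the Hamiltonian that depends on the control, and its integral, are
\[
K(t,u,v)=\eta(t)\bigl[g(t,u)+g_D(t,v)\bigr]-g^0(t,u,v),
\qquad
W[u]=\int_a^bK(t,u,u_s)\,dt.
\]

\begin{definition}
The control $u^*$ satisfies the \emph{pointwise maximality condition} (P) if,
for almost all $t\in[a,b]$, the value $u^*(t)$ maximizes
\[
M(t,w)=K(t,w,u^*(t-s))+K(t+s,u^*(t+s),w)\,\chi_{[a,b-s]}(t)
\]
over $w\in\Omega$.
\end{definition}

The function maximized in condition (6) of \cite{LST} differs from $M$ by
terms that do not depend on $w$. The statement in question therefore reads as
follows.

\begin{claim}[Theorem~4.2 of \cite{LST}; refuted in Section~\ref{sec:example}]
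\label{claim}
Let Assumption~\ref{assump} hold, let $(r,s)\neq(0,0)$ be commensurable, and
let $\eta\not\equiv0$. If $u^*$ satisfies \textup{(P)}, then $u^*$ is optimal.
\end{claim}

If $s>0$, put $I=[a,a+s[\,\cap\,[a,b]$ and, for $t\in I$,
\[
N(t)=\Bigl\lfloor\frac{b-t}{s}\Bigr\rfloor,\qquad
\HH(t,w_0,\ldots,w_{N(t)})=\sum_{i=0}^{N(t)}K(t+is,w_i,w_{i-1}),
\]
where $w_{-1}=\psi(t-s)$. If $s=0$, put $I=[a,b]$, $N(t)=0$ and
$\HH(t,w_0)=K(t,w_0,w_0)$. To a control $u$ we associate
$\theta(t)=(u(t+is))_{0\leq i\leq N(t)}$, and to $u^*$ likewise $\theta^*(t)$.
The points $t+is$, with $t\in I$ and $0\leq i\leq N(t)$, cover $[a,b]$ exactly
once. Hence
\begin{equation}
\label{eq:chain}
W[u]=\int_I\HH(t,\theta(t))\,dt.
\end{equation}

\begin{definition}
The control $u^*$ satisfies the \emph{joint maximality condition} (J) if, for
almost all $t\in I$, the vector $\theta^*(t)$ maximizes $\HH(t,\cdot)$ over
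$\Omega^{N(t)+1}$.
\end{definition}

\begin{remark}
\label{rem:gap}
Let $s>0$. The terms of $\HH$ that contain $w_i$ are the two terms of
$M(t+is,w_i)$. Thus (P) says that $\HH(t,\cdot)$ cannot be increased by changing
\emph{one} coordinate of $\theta^*(t)$. This locates the gap in \cite{LST}. Up
to terms free of the control, the Hamiltonian of the augmented problem is a sum
of functions $\HH$ in disjoint groups of variables, so its maximality condition
is (J). Item~3 of the proof in \cite{LST} assumes that condition and derives
(P) by varying one component. Claim~\ref{claim} would need the opposite
implication.
\end{remark}

% -------------------------------

\section{Main result}
\label{sec:main}

We call $g^0$ \emph{separable} if there are functions $\alpha$ and $\beta$ with
$g^0(t,u,v)=\alpha(t,u)+\beta(t,v)$ on $[a+s,b]\times\Omega\times\Omega$.

\begin{theorem}
\label{thm:main}
Consider problem $(LP_D)$ with any delays $r,s\geq0$, under
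Assumption~\ref{assump}. The control $u^*$ is optimal in each of the following
cases:
\begin{enumerate}
\item[(a)] $u^*$ satisfies \textup{(J)};
\item[(b)] $u^*$ satisfies \textup{(P)} and $g^0$ is separable;
\item[(c)] $u^*$ satisfies \textup{(P)}, $\Omega$ is convex, $g$ and $g_D$ are
affine in the control, $g^0(t,\cdot,\cdot)$ is convex for every $t$, and
$\partial_2g^0$, $\partial_3g^0$ exist and are continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
If $d\geq0$ and $F$ is integrable on $[a,b]$ and vanishes for $t<a+d$, then
\begin{equation}
\label{eq:shift}
\int_a^bF(t)\,dt=\int_a^bF(t+d)\,\chi_{[a,b-d]}(t)\,dt.
\end{equation}
Let $(x,u)$ be admissible and $z=x-x^*$. Then $z=0$ on $[a-r,a]$ and
\begin{equation}
\label{eq:z}
\dot z=Az+A_Dz_r+\gamma,\qquad
\gamma=g(t,u)+g_D(t,u_s)-g(t,u^*)-g_D(t,u^*_s).
\end{equation}
By \eqref{eq:adjoint}, and by \eqref{eq:shift} with $d=r$ and
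$F=(q-\eta A_D)z_r$,
\[
\int_a^b\dot\eta z\,dt=\int_a^b\bigl[(p-\eta A)z+(q-\eta A_D)z_r\bigr]dt.
\]
Since $z(a)=0$ and $\eta(b)=0$, it follows that
\[
0=\int_a^b(\dot\eta z+\eta\dot z)\,dt=\int_a^b(pz+qz_r+\eta\gamma)\,dt.
\]
Subtracting this from the difference of the costs gives
\begin{equation}
\label{eq:identity}
C_D[u]-C_D[u^*]=\int_a^bE\,dt+W[u^*]-W[u],
\end{equation}
where
\[
E=f^0(t,x,x_r)-f^0(t,x^*,x^*_r)-pz-qz_r.
\]
Convexity of $f^0$ gives $E\geq0$, so it remains to show that $W[u]\leq W[u^*]$.

\smallskip
\emph{Case} (a). This is immediate from \eqref{eq:chain} and (J).

\smallskip
\emph{Case} (b). Write $K^*=K(t,u^*,u^*_s)$. By the definition of $K$,
\[
K(t,u,u_s)-K^*=\bigl[K(t,u,u^*_s)-K^*\bigr]+\bigl[K(t,u^*,u_s)-K^*\bigr]-\Delta,
\]
where
\[
\Delta=g^0(t,u,u_s)-g^0(t,u,u^*_s)-g^0(t,u^*,u_s)+g^0(t,u^*,u^*_s).
\]
For $t<a+s$ we have $u_s=u^*_s$, so the second bracket and $\Delta$ vanish
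there. Integrate, and apply \eqref{eq:shift} with $d=s$ to the second bracket:
\begin{equation}
\label{eq:defect}
W[u]-W[u^*]=\int_a^b\bigl[M(t,u)-M(t,u^*)\bigr]dt-\int_a^b\Delta\,dt.
\end{equation}
The first integral is nonpositive by (P). Separability gives $\Delta=0$ for
$t\geq a+s$ as well.

\smallskip
\emph{Case} (c). Now $K(t,\cdot,\cdot)$ is concave, with continuous gradient.
The gradient inequality and \eqref{eq:shift} with $d=s$ yield
\begin{align*}
W[u]-W[u^*]
&\leq\int_a^b\bigl[\partial_2K(t,u^*,u^*_s)(u-u^*)
+\partial_3K(t,u^*,u^*_s)(u_s-u^*_s)\bigr]dt\\
&=\int_a^b\partial_2M(t,u^*)(u-u^*)\,dt.
\end{align*}
The last integrand is nonpositive almost everywhere, because $u^*(t)$ maximizes
$M(t,\cdot)$ over the convex set $\Omega$.
\end{proof}

\begin{remark}
For $s>0$, the hypotheses of Claim~\ref{claim} alone still give a weaker
conclusion. Suppose that $u$ differs from $u^*$ only on an interval of length
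$s$. For almost every $t$, either $u(t)=u^*(t)$ or $u_s(t)=u^*_s(t)$, so
$\Delta=0$. By \eqref{eq:identity} and \eqref{eq:defect}, condition (P) then
implies $C_D[u]\geq C_D[u^*]$.
\end{remark}

% -------------------------------

\section{Sharpness of the main result}
\label{sec:sharp}

No condition weaker than (J) can be sufficient, since (J) is also necessary.
Necessary conditions of this kind are known in much greater generality
\cite{BocciaVinter}. In our setting, a needle variation in \eqref{eq:identity}
is enough.

\begin{theorem}
\label{thm:converse}
Under Assumption~\ref{assump}, for any $r,s\geq0$, the control $u^*$ is optimal
if and only if it satisfies \textup{(J)}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(a), only necessity remains. Suppose that (J) fails.
Each $\HH(t,\cdot)$ is continuous and each $\Omega^{N+1}$ has a countable dense
subset. Hence there are an integer $N$, a point $w\in\Omega^{N+1}$ and
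$\delta>0$ such that
\[
S=\{t\in I:\ N(t)=N,\ \HH(t,w)\geq\HH(t,\theta^*(t))+\delta\}
\]
has positive measure. For small $\varepsilon>0$, choose
$S_\varepsilon\subseteq S$ of measure $\varepsilon$. Let $u=w_i$ on
$S_\varepsilon+is$ for $0\leq i\leq N$, and $u=u^*$ elsewhere. By
\eqref{eq:chain}, $W[u]-W[u^*]\geq\delta\varepsilon$.

These controls are uniformly bounded and differ from $u^*$ on a set of measure
at most $(N+1)\varepsilon$. Therefore $\int_a^b|\gamma|\,dt=O(\varepsilon)$ in
\eqref{eq:z}. With $L=\max_{[a,b]}(\|A\|+\|A_D\|)$, the function
$\mu(t)=\max_{[a-r,t]}|z|$ satisfies
\[
\mu(t)\leq\int_a^b|\gamma|\,d\tau+L\int_a^t\mu\,d\tau,
\]
so $\mu(b)=O(\varepsilon)$ by Gronwall's inequality. Since $\partial_2f^0$ and
$\partial_3f^0$ are uniformly continuous on compact sets, $E=o(\varepsilon)$
uniformly in $t$. Now \eqref{eq:identity} gives
$C_D[u]-C_D[u^*]\leq o(\varepsilon)-\delta\varepsilon$, which is negative for
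small $\varepsilon$.
\end{proof}

Next, fix a compact $\Omega$ and a delay $0<s<b-a$. Together with
Theorem~\ref{thm:main}(b), the following result shows that (P) is sufficient
for all choices of the remaining data exactly when $g^0$ is separable.

\begin{proposition}
\label{prop:separable}
Let $\Omega$ be compact, let $0<s<b-a$, and let $g^0$ be continuous and not
separable. Take $n=1$, $f^0(t,x,y)=x$, $A=A_D=0$, $g_D=0$, $\varphi=0$ and
$\psi$ constant. Then there is a continuous $g$ for which some admissible
control satisfies \textup{(P)} and is not optimal.
\end{proposition}

\begin{proof}
For every process, $\eta(t)=t-b$ and $-K(t,u,v)=g^0(t,u,v)+(b-t)g(t,u)$.
Given $\bar u,\bar v\in\Omega$, put
\[
D(t,u,v)=g^0(t,u,v)-g^0(t,u,\bar v)-g^0(t,\bar u,v)+g^0(t,\bar u,\bar v).
\]
As $g^0$ is not separable, $D(\tau,\hat u,\hat v)\neq0$ for some
$\tau\in[a+s,b]$ and $\hat u,\hat v\in\Omega$. Exchanging $\bar u$ and $\hat u$
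if necessary, we may assume that this number is negative. By continuity,
$D(\cdot,\hat u,\hat v)<0$ on a nondegenerate compact interval in $]a+s,b[$
that avoids $a+s\mathbb{Z}$ and $b+s\mathbb{Z}$. Write this interval as $T+js$
with $T\subset I$. Then $N(t)$ is a constant $N$ on $T$, and $1\leq j\leq N$.

For $t\in T$, define the continuous function
\[
V(t,u,v)=\min\Bigl\{\sum_{i=0}^Ng^0(t+is,w_i,w_{i-1}):\
w\in\Omega^{N+1},\ w_j=u,\ w_{j-1}=v\Bigr\}.
\]
The terms with $i<j$ and those with $i>j$ share no variable. So
$V(t,u,v)-g^0(t+js,u,v)$ is a function of $(t,u)$ plus a function of $(t,v)$,
whence
\[
V(t,u,v)-V(t,u,\bar v)-V(t,\bar u,v)+V(t,\bar u,\bar v)=D(t+js,u,v).
\]
On the disjoint compact sets $(T+is)\times\Omega$, $0\leq i\leq N$, prescribe
\[
g(t+js,u)=\frac{-V(t,u,\bar v)}{b-t-js},\qquad
g(t+(j-1)s,v)=\frac{V(t,\bar u,\bar v)-V(t,\bar u,v)}{b-t-(j-1)s},
\]
and $g=0$ for the other values of $i$. Extend $g$ continuously by Tietze's
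theorem. For $t\in T$ we obtain
\begin{equation}
\label{eq:marginal}
\max\{\HH(t,w):\ w\in\Omega^{N+1},\ w_j=u,\ w_{j-1}=v\}=-D(t+js,u,v).
\end{equation}

Let $\theta^*(t)$ maximize $\HH(t,\cdot)$, subject to $w_j=\bar u$ and
$w_{j-1}=\bar v$ if $t\in T$, and without this restriction if
$t\in I\setminus T$. A continuous function on the product of an interval and a
compact set has a maximizer in the second variable that is measurable in the
first \cite[Theorem~18.19]{AB}. Applying this on finitely many intervals, we
may take $\theta^*$ measurable, and it defines an admissible control $u^*$.

For $t\in T$, \eqref{eq:marginal} gives $\HH(t,\theta^*(t))=0$. A change of one
coordinate preserves $w_j=\bar u$ or $w_{j-1}=\bar v$. In both cases $D=0$, so
$\HH\leq0$. For $t\in I\setminus T$, no change increases $\HH$. By
Remark~\ref{rem:gap}, $u^*$ satisfies (P). On $T$, however,
$\max\HH(t,\cdot)\geq-D(t+js,\hat u,\hat v)>0$. Thus (J) fails, and $u^*$ is
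not optimal by Theorem~\ref{thm:converse}.
\end{proof}

% -------------------------------

\section{An illustrative example}
\label{sec:example}

Take $n=m=1$, $r=s=1$ and $\Omega=[0,1]$, and consider
\begin{equation}
\label{eq:example}
\begin{split}
\min\ \ &C_D[u]=\int_0^4\bigl[x(t)+3\,|u(t)-u(t-1)|\bigr]dt\\
\text{s.t.}\ \ &\dot x(t)=-u(t),\\
&x=0\text{ on }[-1,0],\qquad u=0\text{ on }[-1,0[.
\end{split}
\end{equation}
Assumption~\ref{assump} holds and the delays are commensurable. For every
process, \eqref{eq:adjoint} reads $\dot\eta=1$, $\eta(4)=0$. So $\eta(t)=t-4$
is nontrivial, and $K(t,u,v)=(4-t)u-3|u-v|$.

For the process $(x^*,u^*)=(0,0)$ and $w\in[0,1]$, we have
\[
M(t,w)=\bigl(1-t-3\chi_{[0,3]}(t)\bigr)w\leq-2w.
\]
Hence $w=0$ is the unique maximizer for every $t\in[0,4]$, and all hypotheses
of Claim~\ref{claim} are satisfied. The cost of $u^*$ is $0$. But the control
equal to $1$ on $[0,4]$ has response $x(t)=-t$ and cost
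\[
-\int_0^4t\,dt+3=-5<0.
\]
Therefore Claim~\ref{claim} is false.

Theorem~\ref{thm:main}(a) solves this problem. For $t\in\,]0,1[$ and
$w\in[0,1]^4$, with $w_{-1}=0$,
\[
\HH(t,w)=\sum_{i=0}^3(4-t-i)w_i-3\sum_{i=0}^3|w_i-w_{i-1}|
\leq(10-4t-3)\max_iw_i\leq7-4t.
\]
Equality holds at $w=(1,1,1,1)$. So the control equal to $1$ satisfies (J), and
the minimal cost is $-5$.

The same computation shows that none of the four requirements listed below can
be removed from Theorem~\ref{thm:main}(c). In \eqref{eq:example}, replace
$\Omega$, $g$ and $g^0$ by the entries of any row:
\begin{center}
\begin{tabular}{llll}
\hline
$\Omega$ & $g(t,u)$ & $g^0(t,u,v)$ & only requirement violated\\
\hline
$[0,1]$ & $-u$ & $3|u-v|$ & $g^0$ smooth\\
$\{0,1\}$ & $-u$ & $3(u-v)^2$ & $\Omega$ convex\\
$[0,1]$ & $-u^2$ & $3(u-v)^2$ & $g$ affine\\
$[0,1]$ & $-u$ & $3(u+v-2uv)$ & $g^0$ convex\\
\hline
\end{tabular}
\end{center}
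In each row, $g^0(t,w,0)=g^0(t,0,w)=-3g(t,w)\geq0$ for $w\in\Omega$. For
$u^*=0$ this gives
\[
M(t,w)=\bigl(1-t-3\chi_{[0,3]}(t)\bigr)\,|g(t,w)|\leq0=M(t,0),
\]
so (P) holds. The controls $0$ and $1$ again cost $0$ and $-5$.

\begin{remark}
The example in \cite[Section~5]{LST} has $g^0(t,u,v)=100u^2$, which is
separable. The control obtained there from (P) is therefore optimal, by
Theorem~\ref{thm:main}(b).
\end{remark}

% -------------------------------

\section{Conclusion}
\label{sec:conclusion}

Under Assumption~\ref{assump}, one integration by parts gives the identity
\eqref{eq:identity}, which reduces optimality in $(LP_D)$ to the maximization
of $W$. The pointwise condition of \cite{LST} tests one value of the control at
a time and can miss the interaction term $\Delta$ in \eqref{eq:defect}. It is
sufficient when the control cost is separable, and in the smooth convex case
with affine dynamics, but not in general. The joint condition characterizes the
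optimal controls for every continuous control cost, whether or not the delays
are commensurable.

% -------------------------------

\end{document}
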